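# Finitely Many Delays Suffice: Protocol-Independent Cutoffs and Completeness for Timeliness in TPTL-DIST

Claude

*Autonomous unpublished manuscript*

**Abstract.** TPTL-DIST is a logic and sequent calculus for proving time bounds of distributed protocols with symbolic delays. We study its *timeliness sequents* over integer time. These have no next or yesterday operators, and mention time only through bounded modalities. They may quantify freely over agents, quorums and data, and may impose upper bounds arbitrarily often. Each lower bound, including the negated goal, is used only once.

We prove that such a sequent holds for all delays iff it holds for the multiples of finitely many test vectors. The vectors depend only on the sum of the lower bounds, and not otherwise on the protocol. Their size is governed by Sylvester's sequence, and this doubly exponential bound is unavoidable. For propositional timeliness sequents, validity is decidable, and the calculus is complete once two rules are added, both of which are needed. For first-order timeliness sequents whose runs are assumed to stabilise, it is complete relative to untimed reasoning.

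**Keywords:** Temporal Logic, Real-Time, Distributed Systems, Cutoffs, Completeness

## 1 Introduction

The guarantees of a real-time protocol are usually symbolic: if one phase takes at most $T_1$ and another at most $T_2$, then delivery happens within $T_1+T_2$. Enríquez Mendoza, Speight and Rahli [1] designed TPTL-DIST for such statements. They proved its calculus sound and implemented a fuel-bounded proof search. They also proposed adapting model checkers to the logic. This leaves two questions. Does every true time bound have a proof? Can a tool that knows nothing about symbolic delays check one?

The difficulty is that each delay occurs on both sides of the turnstile. In a counterexample it is an upper bound in the hypotheses and a lower bound in the negated goal. In general, such sharing makes parametric temporal logic undecidable [2].

We exploit the fact that a counterexample misses its deadline only once. Lower bounds then contribute a bounded amount to every timing conflict. As a result, finitely many ratios between the delays expose all violations in all protocols. For the bound $T_1+T_2$, the ratios $2:3$ and $3:2$ suffice, whatever the number of agents, faults or messages.

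**Contributions.** For the timeliness sequents defined in Sec. 3, over $\mathbb N$, we prove:

- A protocol-independent cutoff for delays, with upper and lower bounds that are both given by Sylvester's sequence (Theorem 1).
- That the scaled worst-case latency of any first-order protocol without lower bounds is a finite max–min of sums of delays (Theorem 2).
- A reduction to untimed temporal logic for propositional and for quiescent sequents. The propositional case is decidable, and in PSPACE for a fixed sum of lower bounds (Theorem 3).
- Completeness of the calculus with two added rules for propositional sequents, and completeness relative to untimed validity for quiescent ones (Theorem 4).

Sec. 5.3 shows that both rules are needed, and that no effective calculus is complete if lower bounds may be repeated.

## 2 Related Work

**Parametric logics and automata.** Parametric LTL keeps upper-bound and lower-bound parameters separate [2]. Assume–guarantee checking for Prompt-LTL asks for the existence of some bound [3], rather than for a prescribed sum of delays. For L/U automata, emptiness under linear parameter constraints is decidable if the constraints do not relate the two kinds of parameter, and undecidable otherwise [4]. Unilateral TPTL is decidable for numerical constants [5]. All these results concern finite-state or propositional specifications.

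**Cutoffs and digitisation.** Classical cutoffs bound the number of processes for a class of protocols [6]. Ours bounds the delays and leaves the processes unrestricted. Our integer clocks are in the spirit of digitisation [7], which assumes that the constants are already known. We build them by the usual longest-path method for difference constraints. The paths resemble the zigzags of [8].

**Geometry of numbers.** Lemma 1 adapts known mathematics. For monomial ideals, a boundedness result of this kind appears in [9]. The use of Minkowski's theorem follows Averkov [10], and the passage to Sylvester's sequence follows Soundararajan [11]. The corresponding sharp approximation theorem is due to Ambro [12]. We give a full proof in the form we need.

**Proof systems.** Henzinger axiomatised TPTL with numerical constants [13]. Our completeness proof uses a theorem of Doets [14]. Non-cancellative ordered monoids are known to violate laws of the integers [15], and their universal theory was recently shown decidable [16].

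**Summary.** To our knowledge, no earlier cutoff for symbolic delays is independent of the protocol, and no completeness theorem for the finitary calculus of [1] has been published.

## 3 Timeliness Sequents

### 3.1 Syntax and Semantics

A *time structure* is a totally ordered commutative monoid $W$ with monotone addition and least element $0$. It is *cancellative* if $x<y$ implies $x+x'<y+x'$. Every world structure of [1] is a well-ordered time structure. The standard one is $\mathbb N$, with $\triangleleft$ the successor relation. A *run* gives a truth value to each closed distributed atom at each time. The domains of agents and data are arbitrary.

Fix time variables $T_1,\dots,T_k$ with $k\ge1$, called *delays*. A *bound* is a non-empty sum of delays, identified with a vector $t\in\mathbb N^k\setminus\{0\}$. Under a valuation $z\in W^k$ its value is $t\cdot z$. The formula $\lozenge_t\varphi$ holds at $x$ iff $\varphi$ holds at some $y$ with
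$$x\le y\le x+t\cdot z,$$
and $\square_t\varphi$ holds at $x$ iff $\varphi$ holds at all such $y$.

Let $\ell$ range over atoms, negated atoms, $\top$ and $\bot$. Write $\overline{\mathbf U}$ and $\overline{\mathbf S}$ for the duals of until and since. *Prompt* formulas $\varphi$ and *one-shot* formulas $\xi$ are given by
$$\begin{aligned}
\varphi::={}&\ell\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\forall v.\varphi\mid\exists v.\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf S\,\varphi\mid\varphi\,\overline{\mathbf U}\,\varphi\mid\varphi\,\overline{\mathbf S}\,\varphi\mid\lozenge_t\varphi,\\
\xi::={}&\varphi\mid\square_t\varphi\mid\xi\wedge\xi\mid\xi\vee\xi\mid\exists v.\xi\mid\varphi\,\mathbf U\,\xi\mid\blacklozenge\xi\mid\lozenge_t\xi .
\end{aligned}$$
Here $v$ ranges over agents, sets of agents or data. Prompt formulas are closed under $\square,\lozenge,\blacksquare,\blacklozenge$. We call an occurrence of $\square_t$ a *timer*. The grammar ensures that each timer has to be started at most once.

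**Definition.** A sequent $S$ of the form $\psi_1^{\mathbf 0},\dots,\psi_n^{\mathbf 0}\vdash\gamma^{\mathbf 0}$ is a *timeliness sequent* if the negation normal form $\xi_S$ of $\psi_1\wedge\dots\wedge\psi_n\wedge\neg\gamma$ is one-shot. Its *budget* $c\in\mathbb N^k$ is the sum of the bounds of all timers in $\xi_S$. We write $m$ for the number of timers, or $1$ if there are none.

We call $S$ *propositional* if it is built from closed distributed atoms without quantifiers. Such sequents arise by fixing finitely many agents, quorums and messages. We call $S$ *quiescent* if one hypothesis says that the run stabilises:
$$\lozenge\bigwedge_P\forall\bar v.\,(\square P(\bar v)\vee\square\neg P(\bar v)),$$
where $P$ ranges over the four distributed predicates. Below, *valid* means valid over $\mathbb N$.

### 3.2 Forwarding Example

The forwarding lemma of [1], with labels $\mathbf 0$, is a timeliness sequent with budget $2T$. For a variant with quorums, assume
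$$\forall i,d.\ \square\big(\mathtt{internal}(i,d)\to\exists B.\ \mathtt{size}(B,2f{+}1)\wedge\forall j.\,(j\in B\to\lozenge_{T_1}\mathtt{recv}(j,d,i))\big),$$
together with any further prompt hypotheses on how agents relay messages. Take the goal
$$\forall i,j,d.\ \square\big(\mathtt{internal}(i,d)\to\lozenge_{T_1+T_2}\exists i'.\,\mathtt{recv}(j,d,i')\big).$$
The budget is $(1,1)$, for every $f$ and every choice of the further hypotheses.

Hypotheses may contain timers too. For instance, $\square\neg s\vee\big(\neg s\,\mathbf U\,(s\wedge\square_T\neg o)\big)$ says that the time-out $o$ does not fire within $T$ of the first $s$.

### 3.3 Sequent Calculus

We use the rules of [1, Appx. B], including cut, excluded middle and induction. That paper prints only some of its comparison rules, so we fix them as follows.

- They state the axioms of a time structure, with $\sqsubset$ the strict order.
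- They state that $\triangleleft$ implies $\sqsubset$, and the two density axioms of [1].
- They allow replacement of equals, also in labels.
- They let a comparison move between point labels and the empty label.

These rules are valid in every world structure. The calculus $\mathsf C^+$ adds two rules that are valid over $\mathbb N$:
$$\frac{\Gamma\vdash t_1\bullet t\equiv t_2\bullet t}{\Gamma\vdash t_1\equiv t_2}\ \textit{cancel}
\qquad\qquad
\frac{\Gamma\vdash t_1\triangleleft t_2\qquad\Gamma\vdash t_1\sqsubset t}{\Gamma\vdash t_2\sqsubseteq t}\ \textit{imm}$$
The second says that $\triangleleft$ is the immediate predecessor relation, as intended in [1].

## 4 A Cutoff for Delays

### 4.1 Test Sets

Vectors are ordered coordinatewise. A set $A\subseteq\mathbb N^k$ *avoids* $c$ if no sum of $Q\ge1$ members of $A$, with repetitions allowed, is at most $Qc$. A *test set* for $c$ is a finite $\mathcal T\subseteq\mathbb N_{>0}^k$ such that, whenever $A$ avoids $c$, some $u\in\mathcal T$ satisfies
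$$a\cdot u>c\cdot u\quad\text{for all }a\in A.$$

For example, a set avoiding $(1,1)$ contains no $a\le(1,1)$, and it omits $(2,0)$ or $(0,2)$. If it omits $(2,0)$, all its members satisfy $2a_1+3a_2>5$. By symmetry, $\{(2,3),(3,2)\}$ is a test set for $(1,1)$.

Let $C\ge1$ be an integer bounding the entries of $c$, and put
$$\sigma_0=C,\qquad\sigma_j=\sigma_{j-1}(\sigma_{j-1}+1).$$
Then $\sigma_k<(C+1)^{2^k}$. For $C=1$, the numbers $\sigma_j+1$ form Sylvester's sequence $2,3,7,43,\dots$. The numbers $\eta_j=C/(\sigma_{j-1}+1)$ satisfy, by telescoping,
$$1-\sum_{j\le l}\eta_j=\frac C{\sigma_l}=\prod_{j\le l}\frac{\eta_j}C.\tag{1}$$

**Lemma 1.** *The set $\{1,\dots,k\sigma_k+1\}^k$ is a test set for $c$.*

*Proof.* Let $A$ avoid $c$, so that $0\notin A$. We may assume $A\neq\emptyset$. By Dickson's lemma we may replace $A$ by its finitely many minimal elements. Consider the linear program
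$$\text{maximise }\sum_{a\in A}\gamma_a\quad\text{subject to}\quad\gamma\ge0,\quad\sum_{a\in A}\gamma_aa\le c.$$
It is feasible and bounded. Take a basic optimal solution. It is rational and has $n\le k$ non-zero entries $\gamma_1\ge\dots\ge\gamma_n$, attached to vectors $a_1,\dots,a_n$. We have $\sum_j\gamma_j<1$. Otherwise, scaling the sum to $1$ and clearing denominators would contradict avoidance.

*Step 1.* We claim that, for $1\le l\le n$,
$$1-\sum_{j\le l}\gamma_j\ \ge\ \prod_{j\le l}\frac{\gamma_j}C.\tag{2}$$
The $l$ linear forms $L_j(p)=p_j/\gamma_j-\sum_{i\le l}p_i$ have determinant
$$\Big(1-\sum_{j\le l}\gamma_j\Big)\Big/\prod_{j\le l}\gamma_j>0.$$
If (2) fails, this is less than $C^{-l}$. Minkowski's convex body theorem then gives a non-zero $p\in\mathbb Z^l$ with $|L_j(p)|<1/C$ for all $j$. Changing sign if necessary, assume $Q=\sum_jp_j\ge0$. We have
$$|p_j-Q\gamma_j|<\gamma_j/C<1.$$
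If $Q=0$, this forces $p=0$. So $Q\ge1$, and $0<p_j<(Q+1/C)\gamma_j$. The $i$-th coordinate of $\sum_jp_ja_j$ is therefore either zero or less than $(Q+1/C)c_i\le Qc_i+1$. By integrality, $\sum_jp_ja_j\le Qc$. This contradicts avoidance.

*Step 2.* We show $\sum_{j\le l}\gamma_j\le\sum_{j\le l}\eta_j$ by induction on $l\le n$. If $\prod_{j\le l}\gamma_j\ge\prod_{j\le l}\eta_j$, this follows from (1) and (2).

Otherwise, let $h\le l$ be largest with $\prod_{j=h}^l\gamma_j<\prod_{j=h}^l\eta_j$. By maximality of $h$, the partial sums $\sum_{j=h}^i\log(\eta_j/\gamma_j)$ are positive for $h\le i\le l$. As the $\gamma_j$ are non-increasing, summation by parts gives
$$\sum_{j=h}^l(\eta_j-\gamma_j)\ \ge\ \sum_{j=h}^l\gamma_j\log\frac{\eta_j}{\gamma_j}\ \ge\ 0.$$
The induction hypothesis covers the indices below $h$.

*Step 3.* By (1), the optimum is at most $1-C/\sigma_k$. Duality gives $\nu\in\mathbb R_{\ge0}^k$ with $a\cdot\nu\ge1$ on $A$ and $c\cdot\nu\le1-C/\sigma_k$. Since $A$ consists of integer vectors, we may cap the entries of $\nu$ at $1$. Put $N=k\sigma_k$ and $u_i=\lfloor N\nu_i\rfloor+1$. Then $a\cdot u>N$ on $A$, while $c\cdot u\le N(1-C/\sigma_k)+kC=N$. ∎

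### 4.2 From Delays to Zones

Let $\theta:W\to\{0,\dots,H\}$ be monotone, and let $w\in\mathbb N_{>0}^k$. We think of $\theta$ as a coarse clock that cuts time into finitely many zones. The *zone reading* of a formula replaces the condition $y\le x+t\cdot z$, in the clauses for $\lozenge_t$ and $\square_t$, by
$$\theta(y)\le\theta(x)+t\cdot w.$$
Over $\mathbb N$, the *$B$-bounded zone reading* also requires $y\le x+B$ in the clause for $\lozenge_t$.

Suppose that, for all $x,y\in W$ and $t\in\mathbb N^k$,
$$y\le x+t\cdot z\quad\Longrightarrow\quad\theta(y)\le\theta(x)+t\cdot w.\tag{3}$$
Then a prompt formula that is true under $z$ stays true in the zone reading, by induction on the formula and with the same witnesses. Over $\mathbb N$ it stays true in the $B$-bounded reading, provided $B\ge t\cdot z$ for all its bounds $t$.

For the rest of the paper, $S$ is a timeliness sequent with budget $c$, and $\mathcal T$ is a test set for $c$. For $u\in\mathcal T$ we put $w=mu$ and $H=c\cdot w+m$.

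**Lemma 2.** *Let $W$ be cancellative, and suppose that $\xi_S$ holds at $0$ under $z\in W^k$. Then, for some $u\in\mathcal T$ and some monotone $\theta:W\to\{0,\dots,H\}$, it holds at $0$ in the zone reading on the same run. Each set $\{x:\theta(x)\le j\}$ is defined by a Boolean combination of comparisons with parameters. If $W=\mathbb N$, the reading can be taken $B$-bounded for some $B$.*

*Proof.* The set $A=\{a:a\cdot z>c\cdot z\}$ avoids $c$, because strict inequalities can be added in a cancellative structure. Choose $u\in\mathcal T$ for $A$. For every $c'\le c$, applying this choice to $a+c-c'$ gives
$$a\cdot z>c'\cdot z\quad\Longrightarrow\quad a\cdot w\ge c'\cdot w+m.\tag{4}$$

Evaluate $\xi_S$ from the top, choosing true disjuncts and existential witnesses, until reaching prompt formulas or timers. Each timer $s$ that is reached is evaluated at a single point $x_s$. Let $t_s$ be its bound.

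A *chain from $x$* consists of distinct reached timers $s_1,\dots,s_r$, where $r\ge0$, and vectors $a_1,\dots,a_r\in\mathbb N^k$ such that
$$x_{s_{i-1}}+a_i\cdot z>x_{s_i}+t_{s_i}\cdot z\qquad(1\le i\le r),$$
where $x_{s_0}$ stands for $x$. Its *gain* is
$$\sum_{i=1}^r(t_{s_i}\cdot w+1-a_i\cdot w).$$
Let $\theta(x)$ be the largest gain of a chain from $x$. The empty chain has gain $0$, and no gain exceeds $H$. Only finitely many choices of timers and vectors give a positive gain, since $w$ is positive. This proves the definability claim.

Suppose $y\le x+t\cdot z$. Adding $t$ to $a_1$ turns a non-empty chain from $y$ into a chain from $x$, and lowers its gain by $t\cdot w$. This proves (3). Taking $t=0$ proves monotonicity.

Next we show, for each reached timer $s$, that
$$y>x_s+t_s\cdot z\quad\Longrightarrow\quad\theta(y)>\theta(x_s)+t_s\cdot w.\tag{5}$$
Take a chain from $x_s$ of largest gain. Suppose it contains $s$, say $s_j=s$. Adding its first $j$ inequalities and cancelling the points $x_{s_i}$ gives
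$$(a_1+\dots+a_j)\cdot z>(t_{s_1}+\dots+t_{s_j})\cdot z.$$
The sum of bounds on the right is at most $c$, and $j\le m$. By (4), these $j$ steps have total gain at most $0$. Deleting them leaves a chain from $x_s$ that is at least as good and omits $s$.

So we may assume that the chain omits $s$. Prefixing it with $s$ and the vector $0$ gives a chain from $y$ of gain $\theta(x_s)+t_s\cdot w+1$. This proves (5).

By (3), true prompt formulas stay true, and all chosen witnesses for $\lozenge_t$ remain witnesses. By (5), the interval covered by a reached timer in the zone reading lies inside its original interval. Hence $\xi_S$ stays true. Over $\mathbb N$, take $B\ge t\cdot z$ for all bounds $t$ in $\xi_S$. ∎

### 4.3 From Zones to Delays

We now stretch a run $\rho$ over $\mathbb N$ by repeating the state just before each change of zone. For $M\in\mathbb N$, define
$$\tau(x)=x+M(\theta(x)-\theta(0)),\qquad\pi(s)=\max\{x:\tau(x)\le s\}.$$
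The map $\tau$ is strictly increasing, and $\pi$ is a monotone surjection. Interpret the run $\rho\circ\pi$ under the valuation $(M+B)w$.

**Lemma 3.** *Consider the $B$-bounded zone reading on $\rho$, for any monotone $\theta:\mathbb N\to\{0,\dots,H\}$ and any $w\in\mathbb N_{>0}^k$.*

1. *A prompt formula true at $x$ is true in $\rho\circ\pi$ at every $s$ with $\pi(s)=x$.*
2. *If $M\ge B(c\cdot w)$, a one-shot formula that is true at $x$, and whose timers have bounds at most $c$, is true in $\rho\circ\pi$ at $\tau(x)$.*

*Proof.* Both parts are by induction on the formula.

(1) Literals, connectives and quantifiers are immediate. The unbounded temporal operators are treated as in the usual proof of stutter invariance. For $\mathbf U$ and $\mathbf S$, a witness $y=x$ is replaced by $s$. A later witness is replaced by its first copy $\tau(y)$, and an earlier one by its last copy $\tau(y+1)-1$. For the duals, a point $s'$ is checked through $\pi(s')$. Any releasing point between $x$ and $\pi(s')$ has a copy in the corresponding half-open interval between $s$ and $s'$.

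For $\lozenge_t$, a witness $y=x$ is again replaced by $s$. A witness $y>x$ has $\tau(y)>s$, and since $t\cdot w\ge1$,
$$\tau(y)-s\le\tau(y)-\tau(x)\le B+M(t\cdot w)\le(M+B)(t\cdot w).$$

(2) Every witness $y$ is replaced by $\tau(y)$, using (1) and the estimate above. It remains to treat $\square_t\varphi$. Let
$$\tau(x)\le s\le\tau(x)+(M+B)(t\cdot w),$$
and put $y=\pi(s)\ge x$. If $\theta(y)>\theta(x)+t\cdot w$, then
$$\tau(y)-\tau(x)>M(t\cdot w+1)\ge(M+B)(t\cdot w).$$
This contradicts $\tau(y)\le s$. So $\varphi$ holds at $y$ in the bounded zone reading, and at $s$ by (1). ∎

### 4.4 The Cutoff

**Theorem 1.**

1. *A timeliness sequent with budget $c$ is valid iff it holds under the valuations $Nu$, for all $N\ge1$ and all $u$ in a test set for $c$. Vectors with entries at most $k\sigma_k+1$ suffice.*
2. *Let $c=(C,\dots,C)$. Any subset of $\mathbb N^k$ that gives this equivalence for all timeliness sequents with budget $c$ contains a vector with an entry at least $\sigma_k/(C(C+1))$.*

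*Proof.* (1) If $S$ fails under some $z$, Lemmas 2 and 3 give a failure under $(M+B)mu$ for some $u\in\mathcal T$ and all large $M$. The converse is trivial. Lemma 1 gives the bound.

(2) Put $n_j=\sigma_{j-1}+1$, and for an atom $q$ consider
$$(\lozenge_{n_1T_1}q)^{\mathbf 0},\dots,(\lozenge_{n_kT_k}q)^{\mathbf 0}\ \vdash\ (\lozenge_{C(T_1+\dots+T_k)}q)^{\mathbf 0}.$$
This fails under $z$ iff $n_jz_j>c\cdot z$ for every $j$. The condition is invariant under scaling. It holds for the integers $z_j=\sigma_k/n_j$, since (1) gives $c\cdot z=\sigma_k-C$.

So the set must contain a vector $u$ satisfying the condition. With $D=c\cdot u$, we have $u_j\ge(D+1)/n_j$. Multiplying by $C$ and summing gives
$$D\ge(D+1)(1-C/\sigma_k).$$
Hence $D+1\ge\sigma_k/C$, and $u_1\ge\sigma_k/(C(C+1))$. ∎

Thus every instance of the example in Sec. 3.2 is settled by the valuations $(2N,3N)$ and $(3N,2N)$.

### 4.5 Worst-Case Latency

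The same stretching determines the shape of optimal bounds. Let $\psi$, $\alpha$ and $\neg\beta$ be prompt, describing a protocol, a request and the absence of a response.

For $z\in\mathbb N_{>0}^k$, consider the runs in which $\psi$ holds at $0$ and $\alpha$ holds at some $x$. Let $\lambda(z)$ be the supremum of the lengths $l$ such that, for some such run and point, $\neg\beta$ holds throughout $[x,x+l)$. We take $\sup\emptyset=0$. Put
$$\Lambda(z)=\sup_{N\ge1}\lambda(Nz)/N.$$
Then $\lambda\le\Lambda$, and $\Lambda$ is the least upper bound on latency that scales with the time unit.

**Theorem 2.** *There are finite sets $A_1,\dots,A_r\subseteq\mathbb N^k$ such that, for all $u\in\mathbb N_{>0}^k$,*
$$\Lambda(u)=\max_{i\le r}\ \min_{a\in A_i}\ a\cdot u,$$
*where $\min\emptyset=\infty$ and $\max\emptyset=0$.*

*Proof.* Let $\mathcal A$ consist of the sets $\{a:a\cdot z\ge l\}$, for $z\in\mathbb N_{>0}^k$ and integers $1\le l\le\lambda(z)$. We first show that
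$$\Lambda(u)=\sup_{A\in\mathcal A}\ \min_{a\in A}a\cdot u.\tag{6}$$
Taking $z=Nu$ proves $\le$.

Conversely, let $A$ come from $z$ and $l$, witnessed by a run and a point $x$. Put $h=\min_{a\in A}a\cdot u$, and define
$$\theta(y)=\min\big(h,\ \min\{a\cdot u:y\le x+a\cdot z\}\big).$$
This map satisfies (3) with $w=u$. Also $\theta(x)=0$ and $\theta(x+l)=h$. By Lemma 3(1), there is a fixed $B$ such that, for every $M$, the stretched run leaves the request at $\tau(x)$ unanswered for at least $Mh$ steps. Its valuation is $(M+B)u$. Letting $M$ grow gives $\Lambda(u)\ge h$.

The upward-closed subsets of $\mathbb N^k$ contain no infinite antichain under inclusion [17]. A partial order without infinite antichains is a finite union of directed sets [18]. Hence $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_r$, where each $\mathcal A_i$ is directed under reverse inclusion.

For each $h$, only finitely many $a$ satisfy $a\cdot u\le h$. By directedness, if none of them lies in $\bigcap\mathcal A_i$, then a single member of $\mathcal A_i$ omits them all. So the supremum in (6), restricted to $\mathcal A_i$, is the minimum of $a\cdot u$ over $\bigcap\mathcal A_i$. Take for $A_i$ the minimal elements of this intersection, which are finitely many by Dickson's lemma. ∎

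## 5 Automating Timeliness Proofs

### 5.1 Eliminating Time

The zone reading can be expressed without time expressions. Take fresh letters $Z_0,\dots,Z_{H-1}$, where $Z_j$ stands for $\theta\le j$. Put $Z_j=\top$ for $j\ge H$. In $\xi_S$, recursively replace
$$\lozenge_t\chi\quad\text{by}\quad\bigwedge_{j\le H}\big(Z_j\to\lozenge(Z_{j+t\cdot w}\wedge\chi)\big),$$
$$\square_t\chi\quad\text{by}\quad\bigvee_{j\le H}\big(Z_j\wedge\square(Z_{j+t\cdot w}\to\chi)\big).$$
Conjoin the formulas $\square(Z_j\to\blacksquare Z_j\wedge Z_{j+1})$ for $j<H$, and call the result $\xi_S^u$.

The added conjuncts say that the letters describe a monotone $\theta$. In each replacement, the index $j=\theta(x)$ decides the truth value at $x$. So the models of $\xi_S^u$ are exactly the pairs of a run and a clock that satisfy $\xi_S$ in the zone reading.

**Theorem 3.** *A propositional or quiescent timeliness sequent $S$ is valid iff every $\xi_S^u$, for $u\in\mathcal T$, is unsatisfiable over $\mathbb N$. Validity of propositional timeliness sequents is decidable, and is in PSPACE for each fixed budget.*

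*Proof.* If $S$ fails, Lemma 2 gives a model of some $\xi_S^u$. Conversely, suppose that $\xi_S^u$ is satisfiable. By Lemma 3, it suffices to find a model whose zone reading agrees with a $B$-bounded one. Since $\theta$ is monotone, the first $\chi$-point at or after $x$ is a witness for $\lozenge_t\chi$ whenever any witness exists. So we only have to bound the distance to that point.

In the propositional case, take an ultimately periodic model [19]. The truth values of all subformulas are then ultimately periodic, which bounds these distances.

In the quiescent case, the run and $\theta$ are both constant from some point $e$ onwards. By induction, so is the truth value of every subformula under every assignment. Take $B=e$.

Finally, Lemma 1 gives a computable test set. Satisfiability of propositional temporal logic with past is decidable in space polynomial in the number of distinct subformulas [19]. For a fixed budget, $\mathcal T$, $m$ and $H$ are bounded, so $\xi_S^u$ has $O(|S|)$ distinct subformulas. ∎

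### 5.2 Completeness

Lemma 2 needs neither well-foundedness nor an Archimedean order. We can therefore apply it to the term model of an underivable sequent.

**Lemma 4.** *Extend $\mathsf C^+$ by any set of axioms $\Gamma\vdash\alpha^{\mathbf 0}$, with $\Gamma$ arbitrary, in the language of $S$ with additional variables. If $S$ is underivable, it fails in a model satisfying these axioms and having the following properties.*

- *Its time structure is cancellative, and every point is denoted by a time expression.*
- *Every non-zero point has an immediate predecessor.*
- *Every non-empty set of points defined by a formula has a least element.*

*Proof.* Call a set of labelled formulas *consistent* if no finite subset derives $\bot^{\mathbf 0}$. By excluded middle, the hypotheses of $S$ together with its negated goal are consistent. Add countably many variables of each type, and perform the following tasks in a fair order, repeating each infinitely often.

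1. For a formula $\varphi$ and a point label $t$, add $\varphi^t$ or $(\neg\varphi)^t$, whichever keeps the set consistent.
2. For a derivable until, since, next, yesterday or existential formula at a point label, add the hypotheses introduced by its left rule, using a fresh variable.
3. If $\varphi^I$ is not derivable for an interval $I$, add comparisons placing a fresh $x$ in $I$, and add $(\neg\varphi)^x$. If $(\forall v.\varphi)^t$ is not derivable, add the negation of an instance with a fresh variable.

The tasks preserve consistency by excluded middle, the left rules and the right rules, respectively. Let $\Phi$ be the resulting set. Take time expressions modulo derivable equality as points, and the expressions of the other types as their domains. Interpret atoms and comparisons by $\Phi$.

By induction on the number of connectives, $\varphi$ holds at $t$ iff $\Phi\vdash\varphi^t$. Consider until. If $(\varphi\,\mathbf U\,\psi)^t$ is derivable, task 2 supplies a witness, and the left interval rule gives $\varphi$ at all intermediate points. Conversely, suppose that $\psi$ holds at $t_1\ge t$ and $\varphi$ holds throughout $[t,t_1)$. Task 3 cannot have added a counterexample, so $\varphi^{[t,t_1)}$ is derivable, and $\mathbf U$R applies. Since is symmetric. Next, yesterday and the quantifiers follow from their rules and witnesses. Freeze follows from its two substitution rules.

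The comparison rules and *cancel* give a cancellative time structure. Right-density and *imm* give immediate predecessors.

For least elements, let $\Gamma$ consist of $(\neg(\neg\psi\,\mathbf U\,\psi))^{\mathbf 0}$, and let $x$ be fresh. From $\psi^x$ and $(\neg\psi)^{[\mathbf 0,x)}$, rule $\mathbf U$R contradicts $\Gamma$. The induction rule therefore derives $\Gamma\vdash(\neg\psi)^x$. By $\mathbf U$L, thinning and cut, $\Gamma$ is inconsistent with $(\lozenge\psi)^{\mathbf 0}$. So $\lozenge\psi\to(\neg\psi\,\mathbf U\,\psi)$ holds at $0$, as required. ∎

We use the following theorem of Doets [14]. Consider a linear order with finitely many unary predicates, a least element and no greatest element. Suppose that every element has an immediate successor, and that every element but the least has an immediate predecessor. Suppose also that every non-empty set that is first-order definable with parameters has a least element. Then every first-order sentence true in this structure is true in some expansion of $(\mathbb N,<)$.

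**Theorem 4.**

1. *A propositional timeliness sequent is valid iff it is derivable in $\mathsf C^+$.*
2. *A quiescent timeliness sequent is valid iff it is derivable in $\mathsf C^+$ from substitution instances of valid formulas without time expressions.*

*Proof.* Soundness follows from [1] and the validity of the added rules and axioms over $\mathbb N$. For the converses, let $S$ be valid. By Theorem 3, all the formulas $\neg\xi_S^u$ are valid.

(2) Add as axioms all instances of these formulas in which each $Z_j$ is replaced by a formula $x\cdot\kappa_j$, where $\kappa_j$ is a Boolean combination of comparisons. If $S$ were underivable, Lemma 4 would give a countermodel satisfying the axioms. Lemma 2 would make one of the corresponding instances of $\xi_S^u$ true in it. This is a contradiction.

(1) Suppose that $S$ is underivable. Lemmas 4 and 2 give a model of some $\xi_S^u$ on a cancellative structure $W$, with each $Z_j$ defined by a formula.

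If $W=\{0\}$, repeating its single state gives a model over $\mathbb N$. Otherwise $W$ has no greatest element, since $x+x>x$ for $x>0$. Every set that is first-order definable with parameters from the order, the atoms and the $Z_j$ is defined by a formula of TPTL-DIST. To see this, translate
$$\exists y\,\chi\ \text{ as }\ \blacklozenge\lozenge(y\cdot\chi),\qquad\text{``}\varphi\text{ at }y\text{''}\ \text{ as }\ \blacklozenge\lozenge\big(x\cdot(x\equiv y\wedge\varphi)\big).$$
Such sets therefore have least elements when non-empty. In particular, immediate successors exist.

Doets' theorem applies to the first-order translation of $\xi_S^u$, and gives a model over $\mathbb N$. In both cases this contradicts Theorem 3. ∎

### 5.3 Limits

**Proposition 1.** *Theorem 4(1) fails if either* cancel *or* imm *is removed.*

*Proof.* For *cancel*, take the goal $\bot$ and the hypotheses $\square_{a_i}\neg p_i\wedge\lozenge_{b_i}p_i$, for the three pairs $(a_i,b_i)$ given by
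$$(T_1+T_4,\ T_2+T_3),\qquad(T_3+T_6,\ T_4+T_5),\qquad(T_2+T_5,\ T_1+T_6).$$
The hypotheses force $a_i<b_i$. Since $\sum_ia_i=\sum_ib_i$, the sequent is valid.

Now form a finite world from $0$, the generators $T_1<\dots<T_6$, their pairwise sums, and a greatest element representing all longer sums, in this order. Order the pairwise sums by the sum of their indices, breaking ties so that $a_i<b_i$. Addition is monotone. With $\triangleleft$ the immediate predecessor relation, all rules except *cancel* are sound. Making $p_i$ true exactly at $b_i$ refutes the sequent.

For *imm*, the formula $\square(\blacklozenge p\to(\neg p\,\mathbf S\,p))$ is valid. Lexicographically ordered $\mathbb N^2$, with $\triangleleft$ equal to $<$, is a cancellative world structure. The formula fails there when $p$ holds exactly on $\{0\}\times\mathbb N$. ∎

**Proposition 2.** *If timers may also occur under $\square$, the valid propositional sequents with two delays are not recursively enumerable.*

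*Proof.* Using until, require three exclusive colours $g_0,g_1,g_2$ to divide time into finite blocks in cyclic order. Require all other atoms to be constant on blocks. With indices modulo $3$, add
$$\square\big(g_j\to\lozenge_{T_1}g_{j+1}\wedge\square_{T_1}\neg g_{j+2}\big).$$
Every block after the first then has length exactly $T_1$. We work on these blocks, and put $n=\lfloor T_2/T_1\rfloor$.

Until expresses "in the next block". Until and since express that $\lozenge_{T_2}p$ holds throughout the current block. This says that $p$ holds in the current block or in one of the next $n$. For each fixed $i\ge2$, a Boolean combination of shifts of this formula says that $p$ next occurs exactly $n+i$ blocks later.

Following [2], place a separator every $n+3$ blocks, and encode one configuration of a two-counter machine in each row. Each counter is the offset of a marker that occurs once per row. The marker recurs after $n+2$, $n+3$ or $n+4$ blocks, for a decrement, no change or an increment. A zero test checks whether the marker coincides with the separator. Require the initial configuration, the transitions and eventual halting.

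The resulting formula is satisfiable for some delays iff the machine halts. So non-halting reduces to validity. ∎

## 6 Conclusion

For timeliness sequents over integer time, the delays that must be examined depend only on the budget. In the propositional and quiescent cases, each test is an untimed temporal formula. The calculus with two added rules can carry out this reduction itself, and it proves every valid propositional timeliness sequent.

The results do not cover next and yesterday, general uses of freeze, or dense time. They also do not cover the bounded-delivery lemma for Pistis in [1], whose negated conclusion starts a timer at every past instant. By Proposition 2, any extension to repeated timers needs a further restriction. Implementing the reduction of Sec. 5.1 within the Agda proof search of [1] is a natural next step.

## AI Disclosure

This paper was written by an AI system. Its proofs have not been machine-checked.
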